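# Gradient Descent: Optimal Robustness to Adversarial Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang et al. analyzed gradient descent (GD) on smooth Polyak-Łojasiewicz functions when an adversary corrupts the gradients under an $l^p$ budget $b(n)$. Their error bound after $n$ iterations is of order $b(n)n^{-1/p}$, and they left its optimality open. We show that the minimax corruption error is of order $b(n)^2n^{-2/p}$, and we determine its dependence on the condition number $\kappa$. A single adaptive learning rate rule, which does not know the budget, attains this error for all $p\ge1$ with no factor of $\kappa$, while the initial error decays exponentially. For $1\le p<2$, learning rates fixed in advance lose a factor of order exactly $\kappa^{2/p-1}$. For $0<p<1$, the best algorithm loses a factor of order exactly $\kappa^{1/p-1}$.

## 1. Introduction

In the adversarial GD (Adv-GD) framework of Chang et al. [3], an adversary may alter every gradient as long as the alterations respect a cumulative budget. The objective is $\beta$-smooth and satisfies the Polyak-Łojasiewicz (PL) condition with parameter $\alpha$. Each corruption is measured in $l^q$, and the sequence of their sizes in $l^p$. In dimension $d$, write

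$$\kappa=\frac{2\beta}{\alpha},\qquad d_q=d^{(\frac12-\frac1q)^+},\qquad E_n=\frac{d_q^2\,b(n)^2}{\alpha\,n^{2/p}}.$$

The main theorem of [3] assumes that the gradients are bounded by $\gamma$. Its bound contains a term of order $\gamma\sqrt{E_n/\alpha}$, and the initial error decays polynomially. Our contributions are the following.

- We give a learning rate rule with error $\mathcal O\big(\exp(-n/(300\kappa))(f(\mathbf x_0)-f^*)+E_n\big)$ for all $p,q\ge1$ and all budgets simultaneously. The constant is universal and no gradient bound is needed. We extend the rule to $0<p<1$ and to stochastic gradients. (Theorem 3, Corollary 9)
- We prove lower bounds, valid for all randomized algorithms, that match the corruption term for every $p>0$. (Theorem 6)
- We improve the bound for the learning rates of [3] to order $\kappa^{(2/p-1)^+}E_n$ and show that no fixed sequence does better. (Theorems 5 and 6)

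| | $0<p<1$ | $1\le p<2$ | $p\ge2$ |
|---|---|---|---|
| Upper bound of [3] | not treated | $\gamma\sqrt{E_n/\alpha}$ | $\gamma\sqrt{E_n/\alpha}$ |
| Best fixed learning rates | not treated | $\kappa^{2/p-1}E_n$ | $E_n$ |
| Best algorithm | $\kappa^{1/p-1}E_n$ | $E_n$ | $E_n$ |

Table 1: Order of the corruption error for a constant budget and large $n$.

### 1.1. Motivation

For small $p$, the adversary can afford a short burst of large errors. On a nonconvex PL function, such a burst can push the iterate out of a narrow valley and onto a plateau from which the descent is slow. A fixed learning rate cannot react to the burst. A limit on the step length can, but the right limit depends on the unknown budget and the unknown current error. We show that the observed gradient norms suffice to set this limit, even though they are themselves corrupted.

### 1.2. Related Work

With exact gradients, GD converges linearly under the PL condition [8, 10], and its complexity is optimal among deterministic methods [16]. Inexact gradients are usually handled by a recursion involving their squared errors [1, 6, 11]. Our bounds for fixed learning rates with $p\ge2$ follow routinely from that recursion, but for $p<2$ it gives only $b(n)^2/n$. Recursions that are linear in the errors are known under convexity [13]. Heavy-tailed random noise under the PL condition is studied in [9].

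The closest work is [3]. Later work on cumulative budgets has concentrated on convex problems. Wang and Tan [15] consider distributed optimization with an $l^2$ budget and obtain corruption terms of order $b(n)/\sqrt n$, also under strong convexity. Gösgens and Van Parys [7] give nearly matching bounds for nonsmooth convex functions with an $l^2$ budget. Zhang and Cutkosky [17] use adaptive clipping in online convex optimization, given a bound on the corruption.

Several of our ingredients have precedents. Normalized steps are known to depend only linearly on the gradient error [5]. A radius that grows and shrinks, analyzed through a potential that combines it with the objective, comes from stochastic trust-region methods [4, 12]. Those methods use estimates of function values, which are unavailable here. The schedule that is first constant and then harmonic follows Stich [14]; see also [15]. Our hard function has a prescribed gradient outside a small set, an idea familiar from Alberti's theorem [2].

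## 2. Gradient Descent under a Corruption Budget

Let $f:\mathbb R^d\to\mathbb R$ be differentiable, with gradient $\mathbf g$ and minimum value $f^*$. We write $a\vee b=\max\{a,b\}$, $a\wedge b=\min\{a,b\}$ and $a^+=a\vee0$. The Euclidean norm is $\|\cdot\|$. The iteration is

$$\mathbf x_k=\mathbf x_{k-1}-\eta_k\tilde{\mathbf g}_k,\qquad \tilde{\mathbf g}_k=\mathbf g(\mathbf x_{k-1})+\boldsymbol\xi_k. \tag{1}$$

We set $y_k=f(\mathbf x_k)-f^*$ and $s_k=\sqrt{\alpha y_k}$.

**Definition 1 (Smooth PL Functions)** *The class $\mathcal F$ consists of the functions satisfying, for all $\mathbf x,\mathbf x'$,*

$$\|\mathbf g(\mathbf x)\|^2\ge\alpha(f(\mathbf x)-f^*),\qquad f(\mathbf x')\le f(\mathbf x)+\langle\mathbf g(\mathbf x),\mathbf x'-\mathbf x\rangle+\tfrac\beta2\|\mathbf x'-\mathbf x\|^2.$$

We assume $\kappa\ge1$, since otherwise $\mathcal F$ contains only constants.

**Budget Constraint:** Fix $p\in(0,\infty]$, $q\in[1,\infty]$ and a positive nondecreasing sequence $b$. The corruptions are admissible if

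$$\big\|\,[\,\|\boldsymbol\xi_j\|_{l^q}]_{j=1}^k\big\|_{l^p}\le b(k)\qquad\text{for all }k\le n.$$

**Performance Measure:** For a given function and learning rate rule, $r_n$ is the supremum of $y_n$ over admissible corruptions.

An *algorithm* is any procedure, possibly randomized, that makes $n$ adaptive queries for corrupted gradients and then outputs a point. It may know all the parameters, but it sees no function values. Given $\Delta>0$, let $R_n$ be the infimum over algorithms of the worst expected error. The worst case is taken over admissible adversaries and over $f\in\mathcal F$ with $y_0\le\Delta$.

Define $R_n^{\rm fix}\ge R_n$ in the same way, allowing only the last iterate of (1) with real numbers $\eta_1,\dots,\eta_n$ fixed in advance. This is the game considered in [3].

**Definition 2 (Adaptive Learning Rates)** *Fix $\nu\in(0,1]$ and an integer $m\ge0$. Let $\lambda_0=0$ and*

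$$a_k=\|\tilde{\mathbf g}_k\|,\qquad \tau_k=\frac{6}{300\kappa+\nu(k-m)^+}.$$

*Define $\lambda_k\ge0$ and $\eta_k$ as follows.*

- *Null step: if $a_k\le\lambda_{k-1}/2$, set $\lambda_k^\nu=(1-\nu\tau_k)\lambda_{k-1}^\nu$ and $\eta_k=0$.*
- *Active step: otherwise, set $\lambda_k^\nu=\lambda_{k-1}^\nu+\nu\tau_ka_k^\nu$ and $\eta_k=12\tau_k\lambda_k/(\alpha a_k)$.*

## 3. Optimal Error Bounds under the Adv-GD Framework

Our main result bounds the last iterate along every corruption sequence. All proofs are in Appendix A.

**Theorem 3 (Adv-GD: Error with Adaptive Learning Rates)** Let $f\in\mathcal F$, use the learning rates of Definition 2, and put $N=300\kappa/\nu$. For every corruption sequence and every $n\ge m$,

$$s_n^\nu\le\frac{2N\exp(-m/N)\,s_0^\nu+120\,\kappa^{(1-\nu)/2}\sum_{k=1}^n\|\boldsymbol\xi_k\|^\nu}{N+n-m}. \tag{2}$$

In particular, with $\nu=p\wedge1$ and $m=\lceil n/2\rceil$,

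$$\boxed{r_n\le16^{1/\nu}\exp\Big(-\frac{n}{300\kappa}\Big)\,y_0+480^{2/\nu}\,\kappa^{(1/p-1)^+}E_n.} \tag{3}$$

Throughout the range $p\ge1$ considered in [3], we have $\nu=1$. The rule then uses none of $p$, $q$, $b$ and $y_0$.

**Corollary 4 (Adv-GD: Error with $p=1$)** For $p=\nu=1$ and $m=\lceil n/2\rceil$, with a universal implied constant,

$$r_n\in\mathcal O\left(\exp\Big(-\frac n{300\kappa}\Big)y_0+\frac{(d_qb(n))^2}{\alpha n^2}\right).$$

With $m=0$ the horizon need not be known, and the same bound holds with first term $\kappa^2y_0/n^2$.

The term $d_qb(n)/n$ of [3, Corollary 6] has disappeared. For the budget $b(n)\sim\sqrt n$ used in their experiments, the guarantee improves from $n^{-1/2}$ to $n^{-1}$.

Fixed learning rates reach the same power of $n$, at a price in $\kappa$.

**Theorem 5 (Adv-GD: Error with Fixed Learning Rates)** Let $f\in\mathcal F$.

(i) Let $p\ge1$ and $\omega\ge1\vee\frac2p$. Use the sequence $\eta_k=\frac2\alpha\big(1-(\frac k{k+1})^\omega\big)\wedge\frac1\beta$ of [3], and let $A_n=\prod_{k\le n}(1-\alpha\eta_k/2)\in\mathcal O(n^{-\omega})$. For all $n\ge1$,

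$$r_n\le2A_ny_0+32\,\omega^2\kappa^{(2/p-1)^+}E_n.$$

(ii) Let $p\ge2$, $0\le m<n$ and $\eta_k=\frac{2}{\alpha(\kappa+(k-m)^+)}$. Then

$$r_n\le\exp(-m/\kappa)\,y_0+\frac n{n-m}E_n.$$

If $1\le\omega<2/p$, part (i) applies with $p$ replaced by $2/\omega$, since this only enlarges the admissible set.

**Theorem 6 (Adv-GD: Lower Bounds)** There is a universal constant $c>0$ such that the following hold.

(i) If $b(k)\ge(k/n)^{1/p}b(n)$ for all $k\le n$, then $R_n\ge\Delta\wedge E_n$.

(ii) If $b$ is constant, $d\ge2$ and $0<p<1$, then $R_n\ge c^{1/p}\big(\Delta\wedge\kappa^{1/p-1}E_n\big)$.

(iii) If $b$ is constant, $d\ge2$, $1\le p<2$ and $n\ge\kappa$, then $R_n^{\rm fix}\ge c\big(\Delta\wedge\kappa^{2/p-1}E_n\big)$.

The functions used in the proof have $\beta$-Lipschitz gradients.

Part (i) covers every budget $b(k)\propto k^\tau$ with $0\le\tau\le1/p$. If $p\ge2$ and $0\le\tau<1/p$, combining it with Theorem 5(ii) for $m=\lceil\sqrt n\rceil$ gives $R_n/E_n\to1$.

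**Remark 7** *Yue, Fang and Lin [16] prove that, for $\kappa$ above and $\varepsilon/\Delta$ below universal constants, deterministic algorithms need $\Omega(\kappa\log(\Delta/\varepsilon))$ exact gradients to reach error $\varepsilon$ on this class in sufficiently high dimension. In that regime, for a constant budget, $0<p<\infty$ and sufficiently small $\varepsilon/\Delta$, Theorems 3 and 6 therefore give the deterministic query complexity*

$$\Theta_p\left(\kappa\log\frac\Delta\varepsilon+\kappa^{(1-p)^+/2}\Big(\frac{d_qb}{\sqrt{\alpha\varepsilon}}\Big)^p\right).$$

**Remark 8** *For $\nu=1$, the proof of Theorem 3 uses the PL condition only at the iterates, and smoothness only between consecutive iterates. It thus also applies on the compact domain of [3], provided that the iterates stay in the domain, as is implicit there.*

Chang et al. also asked about random noise combined with adversarial corruption. Our analysis gives the following bound, whose noise term is the usual rate of stochastic GD under the PL condition [8].

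**Corollary 9 (Adv-GD: Stochastic Gradients)** Let $f\in\mathcal F$, $p\ge1$ and $n\ge2$. Suppose that each answer contains, besides an admissible corruption, a noise vector with conditional mean zero and conditional second moment at most $\sigma^2$ given the past. A minibatch version of Definition 2 uses at most $n$ queries and has expected error

$$\mathcal O\left(\exp\Big(-\frac n{300\kappa}\Big)y_0+\frac{\kappa\sigma^2}{\alpha n}+E_n\right).$$

It needs to know neither $\sigma$ nor $b$.

## 4. Conclusion

We determined the order of the minimax corruption error for smooth PL functions. Fixed learning rates are optimal for $p\ge2$. Adaptive learning rates save a power of the condition number for $1\le p<2$, and for $p<1$ such a power is unavoidable.

We have not optimized the numerical constants, and the exact constant for $p<2$ remains open. Parts (ii) and (iii) of Theorem 6 concern constant budgets. They show that our bounds are optimal in terms of $b(n)$, but leave open whether particular growing budgets allow smaller powers of $\kappa$.

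## Appendix A. Proofs and Details of the Analysis

We begin with Theorem 3. Write $s(\mathbf x)=\sqrt{\alpha(f(\mathbf x)-f^*)}$ and $e_k=\|\boldsymbol\xi_k\|$. Definition 1 gives

$$s(\mathbf x)\le\|\mathbf g(\mathbf x)\|\le\sqrt\kappa\,s(\mathbf x), \tag{4}$$

$$s(\mathbf x+\mathbf v/\alpha)^2\le s(\mathbf x)^2+\langle\mathbf g(\mathbf x),\mathbf v\rangle+\tfrac\kappa4\|\mathbf v\|^2. \tag{5}$$

The upper bound in (4) follows by minimizing the right side of (5) over $\mathbf v$. Since $\|\cdot\|\le d_q\|\cdot\|_{l^q}$, the power mean inequality shows that admissible corruptions satisfy

$$\frac1n\sum_{k=1}^ne_k^u\le(\alpha E_n)^{u/2}\qquad\text{for every finite }u\in(0,p]. \tag{6}$$

We track the error and the radius together through the potential

$$W(s,\lambda)=2(s^2+\lambda^2)^{\nu/2}-\lambda^\nu,\qquad W_k=W(s_k,\lambda_k).$$

The negative term lets the potential decrease while a radius that is too small is still growing. Note that $W_k\ge s_k^\nu$ and $W_0=2s_0^\nu$.

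**Lemma 10** *Let $\rho_k=\nu\tau_k/6$. Under Definition 2,*

$$\boxed{W_k\le(1-\rho_k)W_{k-1}+120\,\rho_k\,\kappa^{(1-\nu)/2}e_k^\nu.}$$

**Lemma 11** *Let $N\ge1$ and $\rho_k=1/(N+(k-m)^+)$. If nonnegative sequences satisfy $w_k\le(1-\rho_k)w_{k-1}+\rho_kv_k$, then for $n\ge m$,*

$$(N+n-m)w_n\le N\exp(-m/N)w_0+\sum_{k=1}^nv_k.$$

The lemmas are proved in Sections A.1 and A.2. Their definitions of $\rho_k$ agree when $N=300\kappa/\nu$, so together they give (2).

For $\nu=p\wedge1$ and $m=\lceil n/2\rceil$, we have $N+n-m\ge n/2$. Hence (2) and (6) yield

$$s_n^\nu\le2\exp\Big(-\frac{\nu n}{600\kappa}\Big)s_0^\nu+240\,\kappa^{(1-\nu)/2}(\alpha E_n)^{\nu/2}.$$

The inequality $(A+B)^{2/\nu}\le(2A)^{2/\nu}+(2B)^{2/\nu}$ now proves (3). Corollary 4 follows from (3), and from (2) with $m=0$. ∎

### A.1. Proof of Lemma 10 (The Recursive Relation for the Potential)

We drop the index $k$. The symbols $s,\lambda,W$ and $V=\sqrt{s^2+\lambda^2}$ refer to the state before the step, and primes to the state after it. Let $\mathbf g=\mathbf g(\mathbf x_{k-1})$. We have $\tau\le1/(50\kappa)$ and $s\le\|\mathbf g\|\le a+e$. For fixed $s$ and $\lambda>0$,

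$$\frac{\partial W}{\partial(\lambda^\nu)}=2(\lambda/V)^{2-\nu}-1\in[-1,1]. \tag{7}$$

At an active step, $a>0$ and $\lambda<2a$. Therefore $\lambda'^\nu\le(2a)^\nu(1+\nu\tau)$, which gives

$$\lambda'\le2\exp(\tau)\,a\le2.1a. \tag{8}$$

At such a step let $\mathbf u=\tilde{\mathbf g}/a$, so that $\langle\mathbf g,\mathbf u\rangle\ge a-e$. Applying (5) with $\mathbf v=-12\tau\lambda'\mathbf u$ and using $36\kappa\tau\le3/4$, we obtain

$$s'^2-s^2\le-12\tau\lambda'\langle\mathbf g,\mathbf u\rangle+\tfrac34\tau\lambda'^2. \tag{9}$$

Put $\mu=a\vee(\lambda/2)$. We distinguish three cases.

**Case 1: a null step with $e\le\mu/2$.** Here $\mu=\lambda/2$ and $s'=s\le3\lambda/4$. If $\lambda=0$, then $W'=W=0$.

Otherwise, Bernoulli's inequality gives $\lambda'\ge(1-\tau)\lambda\ge0.98\lambda$. Between $\lambda'$ and $\lambda$, the derivative (7) is then at least

$$2\cdot\frac{0.98^2}{0.98^2+0.75^2}-1\ge\frac14.$$

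Thus $W'-W\le-\nu\tau\lambda^\nu/4$. Since $V\le5\lambda/4$, we have $W\le\frac32\lambda^\nu$. Hence $W'\le(1-\nu\tau/6)W$.

**Case 2: an active step with $e\le\mu/2$.** Here $\mu=a$ and $\langle\mathbf g,\mathbf u\rangle\ge a/2$. Convexity of $t\mapsto t^{2/\nu}$ and (8) give

$$\lambda'^2-\lambda^2\le\frac2\nu\lambda'^{2-\nu}(\lambda'^\nu-\lambda^\nu)=2\tau\lambda'^{2-\nu}a^\nu\le4.2\,\tau\lambda'a.$$

Adding (9) and using (8) again,

$$V'^2-V^2\le\tau\lambda'a\,(4.2-6+1.575)\le0.$$

It follows that $W'-W\le-(\lambda'^\nu-\lambda^\nu)=-\nu\tau a^\nu$. Since $s\le3a/2$ and $\lambda\le2a$, we have $V\le5a/2$ and $W\le5a^\nu$. Again $W'\le(1-\nu\tau/6)W$.

**Case 3: $e>\mu/2$.** Now $a\le2e$, $\lambda\le4e$ and $s\le3e$. Hence $V\le5e$ and $W\le10e^\nu$.

At a null step, (7) gives $W'-W\le\nu\tau\lambda^\nu\le4\nu\tau e^\nu$.

At an active step, we first change the radius. By (7),

$$W(s,\lambda')-W\le\nu\tau a^\nu\le2\nu\tau e^\nu.$$

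We then move the point. Let $\bar V=\sqrt{s^2+\lambda'^2}>0$. By (4),

$$-\langle\mathbf g,\mathbf u\rangle\le e\wedge\|\mathbf g\|\le e^\nu(\sqrt\kappa\,\bar V)^{1-\nu}.$$

Concavity of $t\mapsto t^{\nu/2}$, inequality (9) and $\lambda'\le\bar V$ now give

$$W'-W(s,\lambda')\le\nu\bar V^{\nu-2}(s'^2-s^2)\le\nu\tau\Big(12\kappa^{(1-\nu)/2}e^\nu+\tfrac34\lambda'^\nu\Big).$$

By (8), $\lambda'\le4.2e$.

For either kind of step, we conclude that $W'-W\le18\nu\tau\kappa^{(1-\nu)/2}e^\nu$. Adding $\nu\tau W/6\le2\nu\tau e^\nu$ gives

$$W'\le(1-\nu\tau/6)W+20\nu\tau\kappa^{(1-\nu)/2}e^\nu,$$

which is the claim. ∎

### A.2. Proofs of Lemma 11 and Corollary 9

For Lemma 11, unrolling the first $m$ steps gives

$$Nw_m\le N\exp(-m/N)w_0+\sum_{k\le m}v_k.$$

For $k>m$, the hypothesis reads $(N+k-m)w_k\le(N+k-1-m)w_{k-1}+v_k$. Summing these inequalities proves the lemma. ∎

For Corollary 9, let

$$T=\lfloor n/2\rfloor,\qquad\rho=\frac1{300\kappa},\qquad w_k=\rho(1-\rho)^{T-k},\qquad B_k=\lceil nw_k/2\rceil.$$

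Run Definition 2 for $T$ steps with $\nu=1$ and $m=T$, taking $\tilde{\mathbf g}_k$ to be the mean of $B_k$ answers at $\mathbf x_{k-1}$. This uses at most $n/2+T\le n$ queries.

Let $\bar{\boldsymbol\xi}_k$ and $\bar{\boldsymbol\zeta}_k$ be the mean corruption and the mean noise in batch $k$. Lemma 10 gives

$$s_T\le2\exp(-\rho T)s_0+120\sum_kw_k\|\bar{\boldsymbol\xi}_k\|+120\sum_kw_k\|\bar{\boldsymbol\zeta}_k\|.$$

Since $w_k/B_k\le2/n$, the first sum is at most $2\sqrt{\alpha E_n}$ by (6). Orthogonality of martingale differences gives $\mathbb E\|\bar{\boldsymbol\zeta}_k\|^2\le\sigma^2/B_k$. By Minkowski's inequality, the $L^2$ norm of the second sum is therefore at most

$$\sigma\sqrt{2/n}\sum_k\sqrt{w_k}\le\sigma\sqrt{8/(\rho n)}.$$

Squaring, taking expectations and dividing by $\alpha$ proves the corollary. ∎

### A.3. Proof of Theorem 5 (Fixed Learning Rates)

In both parts $\eta_k\le1/\beta$, so $\theta_k=\alpha\eta_k/2\le1/\kappa$. Put $A=\sqrt{1-\theta_k}\,s_{k-1}$. Smoothness gives the standard inequality

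$$y_k\le y_{k-1}-\tfrac{\eta_k}2\|\mathbf g(\mathbf x_{k-1})\|^2+\tfrac{\eta_k}2e_k^2,$$

and the PL condition turns it into

$$s_k^2\le A^2+\theta_ke_k^2. \tag{10}$$

Part (ii) follows from (10), Lemma 11 with $N=\kappa$, and (6) with $u=2$.

For part (i), consider the uncorrupted update $\mathbf x'=\mathbf x_{k-1}-\eta_k\mathbf g(\mathbf x_{k-1})$. Inequality (10) with zero corruption gives $s(\mathbf x')\le A$. Applying (5) at $\mathbf x'$ with $\mathbf v=-2\theta_k\boldsymbol\xi_k$, and then (4), we obtain

$$s_k\le A+\theta_k\sqrt\kappa\,e_k. \tag{11}$$

Let $u=p\wedge2\in[1,2]$. We claim that

$$s_k^u\le(1-\theta_k)^{u/2}s_{k-1}^u+4\theta_k\kappa^{1-u/2}e_k^u. \tag{12}$$

This is clear if $e_k=0$. If $0<e_k\le\sqrt\kappa A$, then (10) and concavity give

$$s_k^u\le A^u+\tfrac u2A^{u-2}\theta_ke_k^2\le A^u+\theta_k\kappa^{1-u/2}e_k^u.$$

If $e_k>\sqrt\kappa A$, the right side of (11) is at most $2e_k/\sqrt\kappa$. The mean value theorem then gives

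$$s_k^u\le A^u+u\,(2e_k/\sqrt\kappa)^{u-1}\theta_k\sqrt\kappa\,e_k\le A^u+4\theta_k\kappa^{1-u/2}e_k^u.$$

This proves (12).

It remains to bound the weights that arise when (12) is unrolled. The sequence $\theta_k$ is nonincreasing, and $\theta_k\le\omega/(k+1)$ by Bernoulli's inequality. Given $k\le n$, let $l$ be the largest index in $[k,n]$ with $\theta_l=\theta_k$. For $l<j\le n$ we have $\theta_j<1/\kappa$, so $1-\theta_j=(j/(j+1))^\omega$. Since $\omega u/2\ge1$,

$$\theta_k\prod_{j=k+1}^n(1-\theta_j)^{u/2}\le\frac\omega{l+1}\Big(\frac{l+1}{n+1}\Big)^{\omega u/2}\le\frac\omega n.$$

Unrolling (12) and using (6), we get

$$s_n^u\le A_n^{u/2}s_0^u+4\omega\kappa^{1-u/2}(\alpha E_n)^{u/2}.$$

Raising this to the power $2/u\in[1,2]$ proves part (i). ∎

### A.4. A Family of Hard Functions

The following functions have a narrow valley and are periodic along it. Outside thin strips, their gradients all equal the same field

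$$\mathbf G(x,z)=(-1,Q'(z)),\qquad\text{where }Q(z)=\big((|z|-1)^+\big)^2.$$

**Proposition 12** *There is a universal $C_0\ge1$ such that, for all real $h\ge8$ and $t\in[0,1]$, some function $F_t:\mathbb R^2\to[0,\infty)$ has the following properties.*

*(a) $F_t$ vanishes on the line $z=t$, satisfies $\|\nabla F_t\|^2\ge F_t/12$, and has a $C_0h^2$-Lipschitz gradient.*

*(b) $F_t\le11$ when $|z|\le1$, and $F_t\ge1$ when $|z-t|\ge1/h$.*

*(c) $\|\nabla F_t-\mathbf G\|\le C_0h$ everywhere. Moreover, $\nabla F_t=\mathbf G$ when $|z-t|\ge1/h$ and the fractional part of $x-t$ is at least $3/h$.*

*Proof.* Let $\phi(v)=\sin^2(\pi v/2)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Define

$$\phi_j(x)=\phi(hx-j),\qquad\chi(z)=\phi(h|z-t|),\qquad\psi(z)=\int_0^{|z-t|}\big(1\wedge(4-v)^+\big)\,dv.$$

Then $0\le\psi\le4$ and $1\ge\phi_0\ge\phi_1\ge\phi_2\ge0$. For $x\in[0,1]$, set

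$$H(x,z)=6+Q(z)-x-4\phi_0(x)+5\phi_1(x)+(\phi_0(x)-\phi_2(x))\,\psi(z).$$

We have $1+Q\le H\le11+Q$, and $H=7+Q-x$ for $x\ge3/h$. At both $x=0$ and $x=1$, the value of $H$ is $6+Q$ and its gradient is $\mathbf G$. Hence $H$ extends to a function that is $1$-periodic in $x$ and is $C^1$ off the line $z=t$. Put

$$F_t(x,z)=\chi(z)\,H(x-t,z).$$

Property (b), the equality in (c), and the vanishing on $z=t$ are immediate.

**The PL condition.** Let $z\ne t$ and $x\in[0,1]$. Each of $Q'$, $\psi'$ and $\chi'$ is zero or has the sign of $z-t$. Consequently

$$|\partial_zH|=|Q'|+(\phi_0-\phi_2)|\psi'|,\qquad\chi'\,\partial_zH\ge0.$$

If $x\notin[1/h,2/h]$, then

$$\partial_xH=-1-(4-\psi)\phi_0'-\psi\phi_2'\le-1.$$

If $x\in[1/h,2/h]$, then $|\partial_zH|=|Q'|+|\psi'|\ge1$. Indeed, $|\psi'|=1$ when $|z-t|\le3$, and otherwise $|z|>2$ and $|Q'|>2$.

Since $Q'^2=4Q$, in both cases $\|\nabla H\|^2\ge1\vee4Q\ge H/12$. We also have $\chi'^2=\pi^2h^2\chi(1-\chi)$ and $H\ge1$. The cross term in $\|\nabla F_t\|^2$ is nonnegative, so

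$$\|\nabla F_t\|^2\ge\chi^2\|\nabla H\|^2+H^2\chi'^2\ge\frac{\chi^2H+\chi(1-\chi)H}{12}=\frac{F_t}{12}.$$

On the line $z=t$ the inequality is trivial.

**Smoothness.** Both $\chi$ and $\chi'$ vanish at $z=t$, and $H$ and $\nabla H$ are bounded near that line. Hence $F_t$ is $C^1$ on $\mathbb R^2$. It is smooth on each cell of a locally finite rectangular grid.

On every cell, $\nabla^2H=\mathcal O(h^2)$ and $\nabla H-\mathbf G=\mathcal O(h)$, with universal constants. Outside the strip $|z-t|\le1/h$ we have $\chi=1$. Inside it, $H$ and $\mathbf G$ are $\mathcal O(1)$, while $\chi'=\mathcal O(h)$ and $\chi''=\mathcal O(h^2)$. The product rule therefore gives $\nabla F_t-\mathbf G=\mathcal O(h)$ and $\nabla^2F_t=\mathcal O(h^2)$ on all cells. Since $\nabla F_t$ is continuous, it is $\mathcal O(h^2)$-Lipschitz. ∎

### A.5. Proof of Theorem 6 (Lower Bounds)

**Part (i).** We use the standard two-point argument. Choose $\mathbf v$ with

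$$\|\mathbf v\|^2=\alpha(\Delta\wedge E_n),\qquad\|\mathbf v\|=d_q\|\mathbf v\|_{l^q}.$$

A multiple of a coordinate vector works for $q\le2$, and a multiple of the all-ones vector for $q>2$. The functions

$$f_\pm(\mathbf x)=\frac\alpha4\Big\|\mathbf x-\mathbf x_0\mp\frac2\alpha\mathbf v\Big\|^2$$

belong to $\mathcal F$ and have initial error $\Delta\wedge E_n$.

For either function, the adversary reports $\frac\alpha2(\mathbf x-\mathbf x_0)$. Each corruption is $\pm\mathbf v$, so the first $k$ queries cost at most $(k/n)^{1/p}b(n)\le b(k)$. The output has the same distribution for both functions, and $(f_++f_-)/2\ge\|\mathbf v\|^2/\alpha$ everywhere. This proves (i).

**Embedding the hard functions.** Put $h=\sqrt{\kappa/(24C_0)}$. If $h<8$, then $\kappa$ is bounded by a universal constant, and (ii) and (iii) follow from (i). Assume from now on that $h\ge8$.

Choose a $2\times d$ matrix $P$ with orthonormal rows such that

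$$\|P^\top\mathbf v\|_{l^q}\le2\|\mathbf v\|/d_q\qquad\text{for all }\mathbf v\in\mathbb R^2. \tag{13}$$

For $q\le2$, take two coordinate vectors as rows. For $q>2$, take the normalized indicators of two disjoint sets of $\lfloor d/2\rfloor\ge d/3$ coordinates.

For $\varepsilon>0$ and $\mathbf w_0\in\mathbb R^2$, define

$$\mathbf w(\mathbf x)=\mathbf w_0+\sqrt{12\alpha/\varepsilon}\,P(\mathbf x-\mathbf x_0),\qquad f_t(\mathbf x)=\varepsilon F_t(\mathbf w(\mathbf x)).$$

Then $\nabla f_t=\sqrt{12\alpha\varepsilon}\,P^\top\nabla F_t(\mathbf w)$. By Proposition 12(a), $\|\nabla f_t\|^2\ge\alpha f_t$, and $\nabla f_t$ is Lipschitz with constant $12\alpha C_0h^2=\beta$. Thus $f_t\in\mathcal F$, with minimum value $0$.

**Part (ii).** Take $\mathbf w_0=\mathbf 0$ and

$$\varepsilon=\frac\Delta{11}\wedge\frac{h^{2/p-2}E_n}{48\,C_0^2\,20^{2/p}}.$$

By Proposition 12(b), $f_t(\mathbf x_0)\le\Delta$. The field $\tilde{\mathbf G}(\mathbf x)=\sqrt{12\alpha\varepsilon}\,P^\top\mathbf G(\mathbf w(\mathbf x))$ does not depend on $t$.

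On $f_t$, the adversary reports $\tilde{\mathbf G}$ unless this would raise the number of nonzero corruptions above $20n/h$. In that case it reports the true gradient. By Proposition 12(c) and (13), the total cost is at most

$$\Big(\frac{20n}h\Big)^{1/p}\,\frac{2C_0h\sqrt{12\alpha\varepsilon}}{d_q}\le b,$$

so this adversary is admissible.

Consider a reference run in which every query is answered by $\tilde{\mathbf G}$, and draw $t$ uniformly from $[0,1]$, independently of this run. By Proposition 12(c), at any fixed point $\nabla f_t\ne\tilde{\mathbf G}$ with probability at most $2/h+3/h=5/h$. By Markov's inequality, the reference run contains more than $20n/h$ such queries with probability at most $1/4$. By Proposition 12(b), its output has $f_t<\varepsilon$ with probability at most $2/h\le1/4$.

With probability at least $1/2$, neither event occurs. The actual run with the same random seed then coincides with the reference run and has error at least $\varepsilon$. Averaging over $t$ gives $R_n\ge\varepsilon/2$. Substituting $h^2=\kappa/(24C_0)$ proves (ii).

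**Part (iii).** Fix $\eta_1,\dots,\eta_n$ and put $\delta_k=12\alpha|\eta_k|$.

Suppose first that $\sum_k\delta_k<1/4$. Use the quadratic $\frac\alpha4\|\mathbf x-\mathbf x^*\|^2$ with initial error $\Delta$, and no corruption. Then

$$y_n=\Delta\prod_k(1-\alpha\eta_k/2)^2\ge\Delta\Big(1-\sum_k\frac{\delta_k}{24}\Big)^2\ge\frac\Delta2.$$

Otherwise, let $k_0$ be the largest index with $\sum_{k=k_0}^n\delta_k\ge1/4$. Divide $\{k_0,\dots,n\}$ into at most $\lceil\kappa\rceil\le2\kappa$ intervals, each with at most $\lceil n/\kappa\rceil\le2n/\kappa$ elements. One of these intervals, $I$, satisfies

$$S:=\sum_{k\in I}\delta_k\ge\frac1{8\kappa}.$$

By the choice of $k_0$, we also have $\sum_{k>\max I}\delta_k<1/4$.

Use $f_0$ with $\mathbf w_0=(5/8,0)$, so that the initial error is zero. For corruptions $\boldsymbol\xi_k=\sqrt{12\alpha\varepsilon}\,P^\top\mathbf v_k$, the points $\mathbf w_k=\mathbf w(\mathbf x_k)$ satisfy

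$$\mathbf w_k=\mathbf w_{k-1}-12\alpha\eta_k\big(\nabla F_0(\mathbf w_{k-1})+\mathbf v_k\big).$$

The adversary acts only during $I$, so the iterate stays at $\mathbf w_0$ until $I$ begins. For $k\in I$, it chooses $\mathbf v_k$ so that

$$\nabla F_0(\mathbf w_{k-1})+\mathbf v_k=\Big(0,\,-\frac{\operatorname{sgn}\eta_k}{hS}\Big).$$

The iterate moves vertically and reaches $(5/8,1/h)$ at the end of $I$. Along the way $\mathbf G=(-1,0)$, so Proposition 12(c) gives

$$\|\mathbf v_k\|\le1+C_0h+8\kappa/h\le194\,C_0h.$$

On the segment $\{3/8<x<7/8,\ z=1/h\}$, the same proposition gives $\nabla F_0=(-1,0)$ and $F_0\ge1$. The remaining $\delta_k$ sum to less than $1/4$, so the iterate stays on this segment. Hence $y_n\ge\varepsilon$.

By (13), the squared cost of the attack is at most

$$\Big(\frac{2n}\kappa\Big)^{2/p}\,\frac{48\,\alpha\varepsilon\,(194\,C_0h)^2}{d_q^2}\le8\cdot194^2\,C_0\,\kappa^{1-2/p}\,\frac{\varepsilon}{E_n}\,b^2.$$

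The attack is therefore admissible for $\varepsilon=\kappa^{2/p-1}E_n/(8\cdot194^2C_0)$. This proves (iii). ∎
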